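# Exact Bounds for the Underestimation Probability of Empirical Tail Value-at-Risk

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tail Value-at-Risk (TVaR) is routinely estimated by its empirical counterpart, which is known to be negatively biased. A bias is an average over many samples, whereas an analyst has only one. This paper asks how likely it is that the one available estimate does not exceed the true value. For every probability level $p\ge 3/4$ and every sample size $n$, we prove that the infimum of this probability over all loss distributions is exactly $\max(p,1-1/n)^n$. The same formula holds at every other level once $n$ is large enough, and we give explicit two-sided bounds whenever $np\ge1$. The guaranteed frequency of underestimation is therefore about $1/e$, and not one half. The recently proved inequalities of Feige and Samuels require a positive margin above the mean and give only zero here. We remove the margin by combining an exponential tilt of the sample with the fact that the estimator uses only the largest observations.

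**Keywords:** Expected shortfall, median bias, order statistics, Feige's inequality, exponential tilting

## 1 Introduction

Capital requirements in banking and insurance are often based on Tail Value-at-Risk (TVaR), also called expected shortfall. Let $X$ be a loss with distribution function $F$ and left-continuous quantile function $F^{-1}$. For $p\in(0,1)$, put $q=1-p$ and $\xi_p=F^{-1}(p)$. The TVaR of $X$ and its empirical estimator are
$$
T_p=\frac1q\int_p^1F^{-1}(u)\,\mathrm du,\qquad 
\widehat T_{n,p}=\frac1q\int_p^1\widehat F_n^{-1}(u)\,\mathrm du ,
$$
where $\widehat F_n$ is the empirical distribution function of independent and identically distributed (iid) copies $X_1,\dots,X_n$ of $X$. Our only standing condition is
$$
\mathbf E\max(X,0)<\infty. \tag{C}
$$

The bias of $\widehat T_{n,p}$ is never positive (Gribkova, Wang and Zitikis, 2025). Gribkova, Su and Wang (2026) showed that it equals $-p/(2nf(\xi_p))+o(1/n)$ under mild conditions on the density $f$ and the left tail. Their study is motivated by the concern that the estimator understates risk systematically.

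That concern has a second reading, which the size of the bias does not address: *how often* is risk understated? A negative bias could in principle come from rare, large errors, with almost all samples erring on the safe side. Asymptotic normality, when it holds, gives a limiting frequency of one half for a fixed $F$, but the convergence is not uniform in $F$. Finite-sample deviation bounds (e.g., Bartl and Eckstein, 2024) control the size of the error and not its sign. We therefore study
$$
\Pi_{n,p}=\inf_F\mathbf P\big(\widehat T_{n,p}\le T_p\big),
$$
where $F$ ranges over all distributions satisfying (C). To our knowledge, this quantity has not been considered before. Our main result is that
$$
\Pi_{n,p}=\max(p,\,1-1/n)^n\qquad\text{for all }n\ge1\text{ and }p\ge3/4 .
$$

The closest earlier work concerns small deviations of sums of independent nonnegative variables. The conjecture of Feige (2006) was proved by Fu et al. (2026) and by Nie and Wei (2026), using a theorem of Vlassis and Thomas (2026). Ling (2026) proved the more general conjecture of Samuels, and Han and Nie (2026) refined his result. Weighted Bernoulli sums at their means are treated in the preprint arXiv:2612.17934.

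We borrow from Ling the idea of tracking the conditional mean of the sum on the event of interest. He deletes two-point summands one at a time. We instead tilt all observations together, which keeps them identically distributed. The main new step is to show that the error term arising in this process is dominated by a conditional variance.

Section 2 explains why the known inequalities do not answer our question. Section 3 states the results, Section 4 illustrates them, and Section 5 concludes. The proofs are collected in Appendix A.

## 2 A commentary on small-deviation inequalities

Let $Y_i=\max(X_i-\xi_p,0)$ and $S=Y_1+\dots+Y_n$. Up to a shift, the $Y_i$ are the winsorized observations of Gribkova, Su and Wang (2026). They satisfy
$$
\mathbf P(Y_1=0)\ge p,\qquad \mu:=\mathbf E Y_1=q(T_p-\xi_p). \tag{2.1}
$$
Lemma 3.1 of that paper gives $\widehat T_{n,p}-T_p\le (S-n\mu)/(nq)$, so it is natural to try to bound $\mathbf P(S\le n\mu)$ from below.

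For independent nonnegative summands with common mean $\mu>0$, the optimal inequality (Ling, 2026, Corollary 1.3) is
$$
\mathbf P\big(S<(n+\delta)\mu\big)\ge\min\Big\{\frac{\delta}{1+\delta},\Big(1-\frac1{n+\delta}\Big)^n\Big\},\qquad\delta>0. \tag{2.2}
$$
Our question corresponds to $\delta=0$, where this bound vanishes. Assuming identical distributions does not help by itself, because $\mathbf P(S\le n\mu)\to0$ for Bernoulli summands whose success probability increases to one.

The estimator has more structure, since it involves only the largest observations. With $[\cdot]$ denoting the integer part, put
$$
m=n-[np]=\lceil nq\rceil,\qquad r=[np]+1 .
$$
Let $H(y)$ be the sum of the $m$ largest coordinates of $y\in\mathbb R^n$, and write $H=H(Y_1,\dots,Y_n)$.

Even for $H$, an argument based only on independence and the means cannot give our formula. Take $m-1$ variables equal to one, and let each of the other $r$ variables equal $r+\eta$ with probability $1/(r+\eta)$ and zero otherwise. All means equal one, and
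$$
\mathbf P(H\le n)\to(1-1/r)^r\qquad\text{as }\eta\downarrow0. \tag{2.3}
$$
This is smaller than $(1-1/n)^n$ whenever $m\ge2$. Our proof therefore uses the trimming and the identical distribution together.

## 3 Main results

We first record how the estimator is controlled by $H$.

**Lemma 3.1.** *Under condition* (C), *we have* $\widehat T_{n,p}\le\xi_p+H/(nq)$.

The next theorem is the inequality without a margin that we need.

**Theorem 3.1.** *For every $p\in(0,1)$ there is an integer $n_0(p)$, with $n_0(p)=1$ when $p\ge3/4$, such that the following holds for $n\ge n_0(p)$. If $Y_1,\dots,Y_n$ are iid and nonnegative, with mean $\mu\in(0,\infty)$ and $\mathbf P(Y_1=0)\ge p$, then*
$$
\mathbf P(H\le\lambda)\ge\Big(1-\frac\mu\lambda\Big)^n\qquad\text{for all }\lambda\ge n\mu .
$$

It leads to the answer to our question.

**Theorem 3.2.** *Suppose that $p\ge3/4$ and $n\ge1$ or, more generally, that $n\ge n_0(p)$. Then, for every $c\ge1$,*
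$$
\inf_F\mathbf P\Big(\widehat T_{n,p}\le\xi_p+c\,(T_p-\xi_p)\Big)=\Big(1-\frac{\min(q,1/n)}{c}\Big)^n. \tag{3.1}
$$
*In particular,* $\Pi_{n,p}=\max(p,1-1/n)^n$.

**Remark 3.1.** When $nq\ge1$, the infimum $\Pi_{n,p}$ is approached by a loss of fixed size that occurs, on average, slightly less than once per sample. The estimator then *overestimates* with probability close to $1-1/e$ for large $n$, although its bias is negative. The proof shows that the infimum is unchanged if $F$ must have a density that is positive and continuous near $\xi_p$. For continuous $F$, the event $\widehat T_{n,p}=T_p$ has probability zero, so the bound concerns strict underestimation.

**Remark 3.2.** For $c\ge1+1/n$, the lower bound in (3.1) also follows from (2.2), or from Markov's inequality when $nq\le1$. What is new is that it persists down to $c=1$. It cannot persist further: for fixed $c<1$ and a Bernoulli$(q)$ loss, the probability in (3.1) tends to zero as $n\to\infty$.

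**Remark 3.3.** The empirical tail conditional expectation $\widehat{\mathrm{TCE}}_{n,p}$ is the average of the $m$ largest losses, so it is at most $\xi_p+H/m$. For $n\ge n_0(p)$, Theorem 3.1 with $\lambda=m\mu/q$ gives
$$
\inf_F\mathbf P\big(\widehat{\mathrm{TCE}}_{n,p}\le T_p\big)=(1-q/m)^n .
$$
Sharpness follows from Bernoulli$(\theta)$ losses with $\theta\uparrow q/m$.

**Remark 3.4.** Let the $X_i$ be arbitrary nonnegative iid claims with finite positive mean, and let $1\le k\le n/4$. For $q=k/n$ we have $\xi_p\ge0$ and $T_p\le\mathbf EX/q$. By (3.1), the total of the $k$ largest claims is at most $\lambda$ with probability at least $(1-\mathbf EX/\lambda)^n$, for every $\lambda\ge n\mathbf EX$. In this range, the total of the largest quarter of the claims obeys the same sharp bound as the single largest claim.

We have not optimized $n_0(p)$ for $p<3/4$. The following explicit bounds do not involve it.

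**Theorem 3.3.** *Whenever $np\ge1$,*
$$
\Big(1-\frac1{[np]+1}\Big)^{[np]+1}\le\Pi_{n,p}\le\max(p,\,1-1/n)^n .
$$
*In particular, $\Pi_{n,p}\ge1/4$. Moreover, $\Pi_{n,p}\to1/e$ whenever $np\to\infty$ with $nq\ge1$.*

**Remark 3.5.** Some restriction on $(n,p)$ in Theorem 3.2 is necessary. For $n=3$ and $p=1/3$, Bernoulli$(\theta)$ losses with $\theta\uparrow2/3$ give $\Pi_{3,1/3}\le7/27<(2/3)^3$.

**Remark 3.6.** Standard parametric tails are far from the worst case. Let $\Phi$ be the standard normal distribution function, and suppose that $F^{-1}\circ\Phi$ is convex on $[\Phi^{-1}(p),\infty)$. This holds for the normal, lognormal, exponential and Pareto laws. Then $S$ is a convex function of a Gaussian vector, so its median does not exceed its mean (Kwapień, 1994). Hence $\mathbf P(\widehat T_{n,p}\le T_p)\ge1/2$ for all $n$.

## 4 Numerical illustration

Table 4.1 evaluates the formula of Theorem 3.2. The last column corresponds to the size of the Danish fire loss sample studied by Gribkova, Su and Wang (2026).

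| $p$ | $n=5$ | $n=20$ | $n=40$ | $n=100$ | $n=250$ | $n=2167$ |
|---|---|---|---|---|---|---|
| 80% | 0.3277 | 0.3585 | 0.3632 | 0.3660 | 0.3671 | 0.3678 |
| 95% | 0.7738 | 0.3585 | 0.3632 | 0.3660 | 0.3671 | 0.3678 |
| 97.5% | 0.8811 | 0.6027 | 0.3632 | 0.3660 | 0.3671 | 0.3678 |

*Table 4.1: The smallest possible underestimation probability $\Pi_{n,p}$.*

Once $nq\ge1$, the entries no longer depend on the probability level. For a nearly extremal example, take $n=250$, $p=97.5\%$, and a unit loss occurring with probability $0.0039$. Then $T_p=0.156$, while a single occurrence already gives $\widehat T_{n,p}=0.16$. The estimate is too low with probability $0.9961^{250}\approx0.376$.

## 5 Conclusions

At every level $p\ge3/4$, we have determined the smallest possible probability that empirical TVaR does not exceed its target. It is never below $(3/4)^4\approx0.316$, and it tends to $1/e$ as the sample grows. No loss distribution makes the estimator exceed its target reliably. At the same time, a negative bias does not imply that underestimation is the more likely outcome. For $p<3/4$ and small $n$, the exact value remains open in general.

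## Appendix A Technical proofs

**Proof of Lemma 3.1.** The estimator is a weighted average of the $m$ largest order statistics, and each weight is at most $1/(nq)$. Since $X_{i:n}\le\xi_p+Y_{i:n}$ and $Y_{i:n}\ge0$, the claim follows. ∎

We now prepare the proof of Theorem 3.1. For $m=1$ it is Markov's inequality, so assume $m\ge2$.

Three reductions are available.

- Replace $Y_i$ by $\min(k,2^{-k}[2^kY_i])$. This does not increase the mean or decrease the atom at zero, and the corresponding events decrease to $\{H\le\lambda\}$ as $k\to\infty$. We may thus assume that $Y_1$ has a finite support $\Sigma$, which contains $0$.
- By right-continuity in $\lambda$, we may assume $\lambda>n\mu$.
- We may assume that $A=\{H\le\lambda\}$ has probability less than one.

*The tilt.* For $\tau\le0$, let the $Y_i$ be iid with probabilities proportional to $e^{\tau y}$ times the original ones. Until the end of the proof of Theorem 3.1, $\mathbf P$ and $\mathbf E$ refer to this tilted law, and a subscript $A$ denotes conditioning on $A$. Write $\mu_\tau$ and $\sigma^2$ for the mean and variance of $Y_1$, and $p_\tau$ for its mass at zero. Then $\mu_\tau\le\mu$ and $p\le p_\tau<1$. Define the following functions of $\tau$:
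$$
\pi=\mathbf P(A),\quad u=\mathbf E_AY_1,\quad g=\mu_\tau-u,\quad \rho=\lambda-nu,\quad V=\operatorname{Var}_AS .
$$
Both $\mathbf P$ and $\mathbf P_A$ are exponential families with statistic $S$. Hence
$$
(\log\pi)'=-ng,\qquad g'=\sigma^2-V/n,\qquad \rho'=-V. \tag{A.1}
$$

*Sections of $A$.* Given $Y_2,\dots,Y_n$, let
$$
I=\{y\in\Sigma:H(y,Y_2,\dots,Y_n)\le\lambda\}.
$$
This is an initial segment of $\Sigma$. When it is nonempty, let $\beta$ be its mass under the law of $Y_1$, and let $s$ and $v$ be the mean and variance of that law conditioned on $I$. Put
$$
\omega=\frac{1-\beta}{\beta},\qquad d=\mu_\tau-s\ge0 .
$$
Under $\mathbf P_A$, the quantities $s$ and $v$ are the conditional mean and variance of $Y_1$ given $Y_2,\dots,Y_n$. Thus $g=\mathbf E_Ad\ge0$, and $\rho\ge\lambda-n\mu>0$. Finally, set
$$
\bar v=\mathbf E_Av,\qquad x=\mathbf E_A\omega,\qquad t=\frac{ng}{\rho},\qquad z=\frac xt,
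$$
$$
\Psi=\log\pi-n\log\Big(1-\frac tn\Big).
$$
The next lemma shows that $z$ and $\Psi$ are well defined. Our aim is to prove that $\Psi\ge0$.

**Lemma A.1.** *For every $\tau\le0$,*
$$
0<1-\pi\le t\le n\mu_\tau/\lambda<1, \tag{A.2}
$$
$$
\mathbf P_A(Y_1=0)=p_\tau(1+x), \tag{A.3}
$$
$$
z\le\frac mn(1+x). \tag{A.4}
$$

**Proof.** Outside $A$ we have $S\ge H>\lambda$. Therefore
$$
ng=\mathbf E(S-nu)=\mathbf E\big[(S-nu)\mathbf 1_{A^c}\big]\ge\rho(1-\pi).
$$
Also $(\mu_\tau-u)/(\lambda-nu)\le\mu_\tau/\lambda$, because $\lambda\ge n\mu_\tau$. This proves (A.2). Relation (A.3) holds because $\mathbf P_A(Y_1=0)=\mathbf E_A(p_\tau/\beta)$.

Let $D_i$ be the event that $A$ fails but would hold if $Y_i$ were replaced by zero. Then $D_1=\{I\ne\emptyset,\ Y_1\notin I\}$. Conditioning on $Y_2,\dots,Y_n$ gives
$$
\pi x=\mathbf E\big[(1-\beta)\mathbf 1_{\{I\ne\emptyset\}}\big]=\mathbf P(D_1),
$$
$$
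\pi g=\mathbf E\big[\beta d\,\mathbf 1_{\{I\neq\emptyset\}}\big]=\mathbf E\big[(Y_1-\mu_\tau)\mathbf 1_{D_1}\big].
$$

If $D_i$ occurs and $Y_j\ge Y_i$, then $D_j$ occurs, since $H$ is symmetric and nondecreasing. Moreover, at most $m$ of these events occur, since zeroing a coordinate outside a set of $m$ largest ones leaves $H$ unchanged. Thus the coordinates for which $D_i$ occurs are the $k$ largest ones, for some $k\le m$. If $k\ge1$, their average is at least $H/m>\lambda/m$. Consequently,
$$
\sum_{i=1}^n(Y_i-\lambda/m)\mathbf 1_{D_i}\ge0 .
$$
Taking expectations and using exchangeability, we obtain
$$
g\ge x(\lambda/m-\mu_\tau)=x(\lambda/m-u-g)\ge x(\rho/m-g).
$$
This rearranges to (A.4). ∎

The next lemma is the main step.

**Lemma A.2.** *We have $\Psi'(\tau)\ge0$ at every $\tau$ for which*
$$
V\ge nz\bar v. \tag{A.5}
$$
*A sufficient condition for* (A.5) *is*
$$
z\le1\quad\text{and}\quad x(nz-1)\le(1-z)^2. \tag{A.6}
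$$

**Proof.** We first show that
$$
\operatorname{Var}_As+\mathbf E_A[(1-\beta)v]\le x\bar v. \tag{A.7}
$$
Put $J=\beta v$. For nonempty initial segments $I_1\subsetneq I_2$, the law of total variance within $I_2$ gives
$$
J_2\ge J_1+\frac{\beta_1\beta_2}{\beta_2-\beta_1}(s_2-s_1)^2 .
$$
Equivalently, $(s_2-s_1)^2\le-(J_2-J_1)(\omega_2-\omega_1)$. This form is symmetric in the two indices, so it holds for any two nonempty initial segments. Averaging over two independent copies of $I$ under $\mathbf P_A$ yields
$$
\operatorname{Var}_As\le-\operatorname{Cov}_A(J,\omega)=x\,\mathbf E_AJ-\mathbf E_A(\omega J).
$$
Since $\omega J=(1-\beta)v$ and $J\le v$, we obtain (A.7).

Next, let $M=s+Y_2+\dots+Y_n-nu$, so that $\mathbf E_AM=0$. Conditioning on $Y_2,\dots,Y_n$ and using exchangeability, we get
$$
V=\bar v+\mathbf E_AM^2, \tag{A.8}
$$
$$
V/n=\operatorname{Cov}_A(Y_1,S)=\bar v+\operatorname{Cov}_A(s,M)=\mathbf E_A(v-dM). \tag{A.9}
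$$

Suppose that $\emptyset\neq I\ne\Sigma$, and let $a$ be the mean of the law of $Y_1$ conditioned on $\Sigma\setminus I$. Each $y\in\Sigma\setminus I$ satisfies $y+Y_2+\dots+Y_n>\lambda$, so $M\ge\rho-(a-s)$. Moreover,
$$
d=(1-\beta)(a-s),\qquad \sigma^2\ge\beta v+\beta(1-\beta)(a-s)^2 .
$$
It follows that
$$
v-dM\le v+(1-\beta)(a-s)^2-d\rho\le\sigma^2+(1-\beta)v+d^2-d\rho .
$$
The inequality between the outer terms also holds when $I=\Sigma$, because then $v=\sigma^2$ and $d=0$.

Now take $\mathbf E_A$ and note that $\mathbf E_Ad^2=g^2+\operatorname{Var}_As$. By (A.1), (A.7) and (A.9),
$$
g'\ge g\rho-g^2-x\bar v .
$$
Put $\varepsilon=t/n=g/\rho$. Since $x=\varepsilon nz$,
$$
\varepsilon'=\frac{g'+\varepsilon V}{\rho}\ge g(1-\varepsilon)+\frac\varepsilon\rho\,(V-nz\bar v).
$$
Under (A.5), we conclude that $\Psi'=-ng+n\varepsilon'/(1-\varepsilon)\ge0$.

Finally, suppose that (A.6) holds but $V<nz\bar v$. By (A.8), $\mathbf E_AM^2<(nz-1)\bar v$, and in particular $nz>1$. By (A.7), $\operatorname{Var}_As\le x\bar v$. Applying the Cauchy–Schwarz inequality in (A.9) gives
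$$
V/n\ge\bar v\Big(1-\sqrt{x(nz-1)}\Big)\ge z\bar v,
$$
which is a contradiction. ∎

The last lemma is needed only when $p<3/4$. It uses the concentration inequality of Esseen (1968): there is an absolute constant $K_0$ such that, for iid summands and every $h>0$,
$$
\sup_b\mathbf P(b\le S\le b+h)\le K_0\Big(n\,\mathbf E\min\{(Y_1-Y_2)^2/h^2,1\}\Big)^{-1/2}.
$$

**Lemma A.3.** *If $\pi\ge1/5$, then $n\bar v\le K(p)V$, where $K(p)$ depends only on $p$.*

**Proof.** By (A.8), we may assume $V>0$. Put $h=4\sqrt V$. Chebyshev's inequality under $\mathbf P_A$ gives
$$
\mathbf P(|S-nu|\le h/2)\ge3\pi/4\ge3/20 .
$$
Since $\mathbf P(Y_2=0)\ge p$, Esseen's inequality yields $n\,\mathbf E\min(Y_1^2/h^2,1)\le K_1$, where $K_1$ depends only on $p$. Hence
$$
n\,\mathbf E_A\big[Y_1^2\mathbf 1_{\{Y_1\le h\}}\big]\le80K_1V,\qquad n\,\mathbf P(Y_1>h)\le K_1 .
$$

Let $Y_i^\circ=Y_i\mathbf 1_{\{Y_i\le h\}}$ and $S^\circ=\sum_iY_i^\circ$. The probability mass function of $(Y_1^\circ,\dots,Y_n^\circ)$ is at most $(1+K_1/(np))^n\le e^{K_1/p}$ times that of $(Y_1,\dots,Y_n)$. On $A$ we also have $H(Y_1^\circ,\dots,Y_n^\circ)\le\lambda$. Therefore $\mathbf E_A(S^\circ-nu)^2\le e^{K_1/p}V$, and
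$$
n\,\mathbf E_A\big[Y_1^2\mathbf 1_{\{Y_1>h\}}\big]\le\mathbf E_A(S-S^\circ)^2\le2(1+e^{K_1/p})V .
$$
Since $\bar v\le\mathbf E_AY_1^2$, the lemma follows. ∎

**Proof of Theorem 3.1.** As $\tau\to-\infty$, we have $\mu_\tau\to0$. By (A.2), it follows that $t\to0$, $\pi\to1$ and $\Psi\to0$.

In each of the two cases below, we exhibit a strict inequality (G) between continuous functions of $\tau$ with three properties:

1. (G) holds for all sufficiently negative $\tau$.
2. (G) holds at every $\tau$ with $\Psi(\tau)\ge0$.
3. (G) implies (A.5).

This suffices. If (G) failed at a first point $\tau_0\le0$, then Lemma A.2 would make $\Psi$ nondecreasing on $(-\infty,\tau_0]$. We would get $\Psi(\tau_0)\ge0$, contradicting property 2. Thus (G) holds for all $\tau\le0$, and so $\Psi(0)\ge0$. At $\tau=0$, relation (A.2) then gives
$$
\pi\ge(1-t/n)^n\ge(1-\mu/\lambda)^n .
$$

*Case 1: $p\ge3/4$.* Since $m\ge2$, we have $n\ge5$, and hence $m\le(n+3)/4\le2n/5$. Let (G) be the inequality
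$$
\frac{1-\pi}{\pi}<t\,C(t),\qquad C(t)=\frac{51}{50}+\frac35t+\frac12t^2 .
$$
Property 1 holds because $(1-\pi)/\pi\le t/(1-t)$ by (A.2).

For property 2, suppose that $\Psi\ge0$. Then
$$
\frac{1-\pi}\pi\le\Big(1-\frac tn\Big)^{-n}-1\le\Big(1-\frac t5\Big)^{-5}-1\le t+\frac35t^2+\frac12t^3 .
$$
The last step holds because the Taylor coefficients of order at least three are positive and sum to $(5/4)^5-13/5<1/2$.

For property 3, observe that the variables $(\mathbf 1_{\{Y_i=0\}}-p_\tau)/\sqrt{p_\tau(1-p_\tau)}$ are centered and orthonormal. By (A.3), each has inner product $\pi x\sqrt{p_\tau/(1-p_\tau)}$ with $\mathbf 1_A$. Bessel's inequality and $p_\tau\ge3/4$ give
$$
3n\pi^2x^2\le\pi(1-\pi).
$$
Since $x=zt$, condition (G) implies
$$
x(nz-1)=\frac{nx^2}{t}-zt\le\frac{C(t)}3-zt .
$$
By (A.4), $z\le\frac25(1+zt)$, that is, $z\le2/(5-2t)<1$. To obtain (A.6), it remains to verify that
$$
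\varphi(z):=(1-z)^2+zt=\Big(z-1+\frac t2\Big)^2+t-\frac{t^2}4\ \ge\ \frac{C(t)}3 .
$$

If $4/5\le t\le1$, then
$$
\varphi(z)-\frac{C(t)}3\ge-\frac{17}{50}+\frac45t-\frac5{12}t^2 .
$$
This quadratic is concave and is positive at $t=4/5$ and at $t=1$.

If $t\le4/5$, then $z\le2/(5-2t)\le2/5+t/4\le1-t/2$. As $\varphi$ decreases up to $1-t/2$,
$$
\varphi(z)-\frac{C(t)}3\ge\varphi\Big(\frac25+\frac t4\Big)-\frac{C(t)}3=\frac1{50}-\frac t{10}+\frac7{48}t^2 .
$$
This quadratic is positive, since its discriminant is $1/100-7/600<0$. Thus (A.6) holds, and so does (A.5).

*Case 2: $p$ is arbitrary and $n$ is large.* Here every requirement that $n$ be large depends only on $p$. Let (G) be the inequality $\pi>1/5$. Property 1 is clear, and property 2 holds because $(1-1/n)^n\ge1/4$ for $n\ge2$.

For property 3, let $N$ be the number of zeros among the $Y_i$. It is binomial, so $\mathbf E(N-np_\tau)^4\le n^2$. By (A.3), Hölder's inequality and (A.2),
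$$
n\pi p_\tau x=\mathbf E\big[(np_\tau-N)\mathbf 1_{A^c}\big]\le\sqrt n\,t^{3/4}.
$$
Under (G), it follows that $x\le K_2t^{3/4}/\sqrt n$, where $K_2=5/p$. For large $n$, relation (A.4) then gives $z\le1-p/4$. Put $t_0=(p/(4K_2))^4$.

If $t\le t_0$, then
$$
nzx=\frac{nx^2}t\le K_2^2\sqrt t\le\frac{p^2}{16}\le(1-z)^2,
$$
so (A.6) holds. If $t>t_0$, then $z\le K_2t_0^{-1/4}/\sqrt n\le1/K(p)$ for large $n$, and (A.5) follows from Lemma A.3. This completes the proof of Theorem 3.1. ∎

**Proof of Theorem 3.2.** If $\mu=0$, then $T_p=\xi_p$ and the event in (3.1) is certain. Let $\mu>0$.

If $nq\le1$, then $\widehat T_{n,p}=\max_iX_i$. Markov's inequality gives $\mathbf P(Y_1>c\mu/q)\le q/c$, so by (2.1) the probability in (3.1) is at least $(1-q/c)^n$. If $nq>1$, then by Lemma 3.1 and (2.1) the event contains $\{H\le cn\mu\}$. Theorem 3.1 gives the lower bound $(1-1/(cn))^n$.

The reverse inequality holds for all $n$ and $p$. Put $\kappa=\min(q,1/n)$, and let $X$ be Bernoulli$(\theta)$ with $0<\theta<\kappa/c$. Then $\xi_p=0$ and $T_p=\theta/q$. If all observations vanish, then $\widehat T_{n,p}=0<cT_p$. Otherwise $\widehat T_{n,p}\ge\kappa/q>cT_p$. The probability in (3.1) is therefore $(1-\theta)^n$, and we let $\theta\uparrow\kappa/c$.

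Finally, add to $X$ an independent uniform variable on $[0,\eta]$. This changes each of $\xi_p$, $T_p$ and $\widehat T_{n,p}$ by at most $\eta$, so the probability is unchanged for small $\eta$. The new distribution has a density that is constant and positive near its $p$-quantile, as claimed in Remark 3.1. ∎

The proof of Theorem 3.3 follows the scheme of Fu et al. (2026), with Grünbaum's inequality replaced by its classical analogue for convex measures. We use two published results.

- *Vlassis and Thomas (2026, Theorem 1).* Let $E_0,\dots,E_n$ be iid standard exponential variables, and put
$$
K_n(y)=\mathbf P\Big(\sum_{i=1}^ny_iE_i\le\sum_{i=0}^nE_i\Big).
$$
If $Y_1,\dots,Y_n$ are independent and nonnegative with means at most one, then $\mathbf P(K_n(Y_1,\dots,Y_n)\le\alpha)\le\alpha$ for all $\alpha\in[0,1]$.
- *Borell (1975).* Let a probability measure $\nu$ be carried by an open convex subset of $\mathbb R^m$, on which it has a positive density $\psi$ such that $\psi^{-1/(m+r)}$ is convex. Then, for convex sets $B_0,B_1$ of positive measure and $\theta\in[0,1]$,
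$$
\nu\big((1-\theta)B_0+\theta B_1\big)^{-1/r}\le(1-\theta)\nu(B_0)^{-1/r}+\theta\,\nu(B_1)^{-1/r}.
$$

**Proof of Theorem 3.3.** The upper bound was established in the preceding proof. For the lower bound, the case $\mu=0$ is trivial, so we normalize $\mu=1$. Note that $r=n+1-m\ge2$.

Fix $y_1\ge\dots\ge y_n\ge0$ with $H(y)>n$, and put
$$
\Gamma=E_0+E_{m+1}+\dots+E_n,\qquad Q=\frac1\Gamma\sum_{i=1}^m(y_i-1)E_i .
$$
Let $G(b)=\mathbf P(Q>b)$. Discarding the terms $y_iE_i$ with $i>m$ shows that $1-K_n(y)\ge G(1)$. Since $\Gamma$ is gamma distributed with shape $r$,
$$
\mathbf EQ=\frac{H(y)-m}{r-1}>1 .
$$

The vector $(E_1,\dots,E_m)/\Gamma$ has density proportional to $(1+\sum_iw_i)^{-(m+r)}$ on the positive orthant. Because $y_1>1$, the function $G$ is positive and continuous. Borell's theorem, applied to parallel half-spaces, shows that $G^{-1/r}$ is convex. As $G(Q)$ is uniform on $(0,1)$, Jensen's inequality gives
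$$
G(1)^{-1/r}\le G(\mathbf EQ)^{-1/r}\le\mathbf E\big[G(Q)^{-1/r}\big]=\frac r{r-1}.
$$

By the symmetry of $K_n$, the event $\{H>n\}$ therefore implies $K_n(Y_1,\dots,Y_n)\le1-(1-1/r)^r$. The theorem of Vlassis and Thomas yields $\mathbf P(H\le n)\ge(1-1/r)^r$. Lemma 3.1 and (2.1) complete the proof. ∎
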